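# A Short Proof of Neural Operator Generalization: Neighborhoods, Level Sets, and Uniformity in Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of [1] bounds the generalization gap of a neural operator (NO) using a product of layer norms and a covering number of the inputs. Its proof invokes the theory of algorithmic robustness, which partitions the input space, decomposes the risk into conditional expectations, and applies a multinomial concentration inequality. We give a direct proof in two steps: (1) every set of training inputs has a neighborhood whose probability is at least its empirical weight, up to a small error, and (2) this inequality can be integrated over the level sets of the loss. The argument is self-contained, improves the constant, and holds at all covering scales at once. It also makes explicit a condition on the loss that [1] uses without stating. A counterexample shows that the printed inequality is false without such a condition. As a separate complement, we prove a rescaled inequality for the squared loss with no regularity assumption on the target operator.

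## 1 Introduction

Neural operators learn maps between function spaces, such as solution operators of partial differential equations. In the Fourier NO [2] and its relatives, a layer multiplies finitely many basis coefficients by trainable matrices, adds a pointwise linear map, and applies an activation. Theorem 3.1 of [1] gives a generalization bound for this whole family, with no explicit dependence on the number of modes.

The proof in [1] estimates the Lipschitz constant of the network and leaves the statistical work to Xu and Mannor [3], who in turn use the Bretagnolle–Huber–Carol inequality [4]. This chain treats one covering scale, chosen before the data are seen. The best scale depends on the trained weights, however, and the version in [3] that allows this dependence has an additional logarithmic term.

In this paper, we compare the training and test losses one level at a time. Near a training input of high loss, every test input has nearly as high a loss. It is therefore enough to show that neighborhoods of training inputs have sufficient probability, and this follows by counting unions of covering balls. The only concentration estimate needed is the tail bound for a biased coin, which we also prove. Appendices A.1–A.3 contain the entire argument.

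## 2 Preliminary

### 2.1 Notation & Problem Definition

**Notation**. Let $H=L^2(\Omega,\nu;\mathbb R^h)$, with norm $\|\cdot\|$. For continuous NOs, $\nu$ is Lebesgue measure on $\Omega\subset\mathbb R^d$. For discretized NOs, $\nu$ is the uniform probability on the grid, so that $\|\cdot\|^2$ is the mean square over the grid. We write $\|\cdot\|_2$ for Euclidean and spectral norms.

The inputs lie in a Borel set $\mathcal A\subset H$. Let $K(\gamma)$ be the least number of closed balls of radius $\gamma/2$ that cover $\mathcal A$. Expansion in a complete orthonormal basis is an isometry onto $l^2$, so this is the covering number used in [1]. Bounds with $K(\gamma)=\infty$ are vacuous.

**Problem Definition**. The training inputs $S=(f_1,\dots,f_n)$ are i.i.d. with law $\mu$ on $\mathcal A$, and $\mu_n$ is their empirical measure. Each admissible parameter $\theta\in\Theta$ has a measurable loss $\ell_\theta:\mathcal A\to[0,M]$, which compares the prediction $\mathcal G_\theta(f)$ with the target $\mathcal G(f)$. Put

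$$L_{\rm train}(\theta)=\int\ell_\theta\,d\mu_n,\qquad L_{\rm test}(\theta)=\int\ell_\theta\,d\mu .$$

Throughout, $\delta\in(0,1)$ is fixed, and

$$\tau_k=\sqrt{\frac{2k\log2+2\log(1/\delta)}{n}},\qquad t_k=\sqrt{\frac{2k\log2+\log(1/\delta)}{2n}}\le\frac{\tau_k}{\sqrt2}.$$

### 2.2 Understanding the Bound

**Overall Model**. Let $(\phi_i)_{i\in I}$ be the finitely many retained modes, orthonormal in $L^2(\Omega,\nu)$. Let $\sigma$ be a 1-Lipschitz activation that acts pointwise and maps $H$ into itself. The NO with parameters $\theta=(B_{l,i},W_l)$ is

$$\mathcal G_\theta=T_L\circ\sigma\circ\cdots\circ\sigma\circ T_0,\qquad T_lu=W_lu+\sum_{i\in I}B_{l,i}\langle u,\phi_i\rangle\phi_i,\tag{1}$$

where inner products are taken channel by channel. Define

$$\lambda_l=\max_{i\in I}\big\{\|B_{l,i}+W_l\|_2,\ \|W_l\|_2\big\},\qquad\Lambda(\theta)=\prod_{l=0}^L\lambda_l .$$

**The Inequality**. Theorem 3.1 of [1] asserts that, with probability at least $1-\delta$, the trained parameter $\theta_S$ satisfies

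$$|L_{\rm test}(\theta_S)-L_{\rm train}(\theta_S)|\le\Lambda(\theta_S)\gamma+M\tau_{K(\gamma)}\quad\text{for all }\gamma>0.\tag{2}$$

**Condition on the Loss**. The proof of Lemma B.2 in [1] bounds the variation of the network output, and then uses that bound for the variation of the loss. This step is the case $(a,b)=(1,0)$ of the condition

$$|\ell_\theta(f)-\ell_\theta(f')|\le a\|\mathcal G_\theta(f)-\mathcal G_\theta(f')\|+b\|f-f'\|\qquad(f,f'\in\mathcal A).\tag{3}$$

The step is not automatic: for the squared loss, (2) can fail with probability one (Section 6). We therefore state the condition explicitly, and allow any $a,b\ge0$.

## 3 Theory

Only one property of the architecture is needed. It is the layer estimate of [1], which we prove directly in function space.

**Proposition 3.1.** *The map $\mathcal G_\theta:H\to H$ is $\Lambda(\theta)$-Lipschitz.*

### 3.1 Generalization of NOs

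For $J\subset\{1,\dots,n\}$, let

$$N_\gamma(J)=\{f\in\mathcal A:\ \|f-f_j\|\le\gamma\text{ for some }j\in J\}.$$

All the randomness is handled by the next lemma, which involves neither the network nor the loss.

**Lemma 3.1.** *(Mass of neighborhoods) With probability at least $1-\delta$, for all $\gamma>0$ and all $J$,*

$$|J|/n\le\mu(N_\gamma(J))+t_{K(\gamma)}.\tag{4}$$

We measure the variation of the loss near the training inputs by

$$\varepsilon_\theta(\gamma)=\sup\{|\ell_\theta(f)-\ell_\theta(f_j)|:\ j\le n,\ f\in\mathcal A,\ \|f-f_j\|\le\gamma\}.$$

Apply (4) to the training inputs whose loss exceeds $s$, and integrate over $s$. This gives the main result.

**Theorem 3.1.** *(Generalization bound of NOs) With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$ and $\gamma>0$,*

$$|L_{\rm test}(\theta)-L_{\rm train}(\theta)|\le\varepsilon_\theta(\gamma)+Mt_{K(\gamma)}.\tag{5}$$

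*Under (3), $\varepsilon_\theta(\gamma)\le(a\Lambda(\theta)+b)\gamma$. In particular, for $(a,b)=(1,0)$, inequality (2) holds for every training procedure and all $\gamma$ at once, even with its second term divided by $\sqrt2$.*

### 3.2 Squared Loss with Arbitrary Targets

Suppose that $\ell_\theta(f)=\|\mathcal G(f)-\mathcal G_\theta(f)\|^2\le M$. Squaring is $2\sqrt M$-Lipschitz on $[0,\sqrt M]$. For a Lipschitz target, Theorem 3.1 therefore applies with $a=2\sqrt M$ and $b=2\sqrt M\,\mathrm{Lip}(\mathcal G)$.

Since (2) does not mention the regularity of $\mathcal G$, we also show that this regularity can be dropped at the cost of larger constants. The following complement plays no part in the proof of Theorem 3.1.

**Theorem 3.2.** *(Arbitrary targets) Let $\mathcal G:\mathcal A\to H$ be measurable, and let $\ell_\theta(f)=\|\mathcal G(f)-\mathcal G_\theta(f)\|^2\le M$ for all $\theta\in\Theta$ and $f\in\mathcal A$. With probability at least $1-\delta$, for all $\theta\in\Theta$ and $\gamma>0$,*

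$$|L_{\rm test}(\theta)-L_{\rm train}(\theta)|\le3\sqrt M\,\Lambda(\theta)\gamma+3M\tau_{K(\gamma)}.\tag{6}$$

The proofs are in Appendix A.

## 4 Implication and Application of the Theory

**Fewer Steps**. Written out in full, the proof through [1, 3, 4] has five steps:

1. Transfer the network and its activation to coefficient space, and bound its Lipschitz constant.
2. Convert a cover into a partition.
3. Split the gap into two errors by conditioning on the cells.
4. Bound the $l^1$ deviation of the multinomial cell counts, by reducing it to $2^K$ scalar deviations.
5. Apply a scalar tail bound and a union bound.

We keep the Lipschitz estimate and step 5. Steps 2–4 are replaced by set inclusions and one integral, and the covering balls may overlap.

**Choice of Scale**. Theorem 3.1 allows $\gamma$ to be optimized after training. The corresponding result in [3, Section 3.1] replaces $\log(1/\delta)$ by $\log(K(K+1)/\delta)$, so it does not give the simultaneous form of (2).

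**General Robust Algorithms**. Given a fixed partition into $K$ cells, replace $N_\gamma(J)$ by the union of the cells containing some $f_j$ with $j\in J$. The same argument, with $2^Ke^{-2nt^2}=\delta$, proves the i.i.d. theorem of [3] with deviation term $M\tau_K/2$. Thus the shorter proof also recovers the result that [1] cites.

**Distribution of the Test Loss**. Taking $J=\{j:\ell_\theta(f_j)\le s\}$ in (4) gives

$$\mu\{\ell_\theta\le s+\varepsilon_\theta(\gamma)\}\ge\mu_n\{\ell_\theta\le s\}-t_{K(\gamma)}.$$

The same event therefore controls quantiles of the loss, which receive a separate proof in [3].

## 5 Related Work

**Algorithmic Robustness**. The closest work is Xu and Mannor [3], to whom the form of (5) is due. Its application to NOs, including the constant $\Lambda$, is due to [1]. Kawaguchi et al. [5] improve the dependence on $K$ through finer multinomial estimates. We do not recover their refinement.

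**Empirical Measures**. Our ingredients are classical. Combining Hoeffding's inequality [6] with a union bound over $2^K$ sets is the standard way to control an empirical distribution on $K$ points [7]. Unions of cells also appear in the Markov chain argument of [3]. Inequality (4) is of Prokhorov type, and covering-number estimates for the Prokhorov distance go back to Dudley [8]. Integration over level sets is a familiar way to pass from that distance to expectations, and weighted union bounds are standard in model selection. Our contribution is to combine these ideas into a direct proof of (2). Theorem 3.2 uses the usual combination of a second-moment estimate and bounded differences [9].

**Theory of Neural Operators**. Other bounds measure the size of the hypothesis class, through Rademacher complexity [10], metric entropy [11], or sign patterns [12]. The bound studied here uses a cover of the inputs instead.

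## 6 Counterexample

This section shows by exact computation why (2) needs a condition on the loss.

**Setting**. Take $\Omega=[0,1]$, any finite grid, and $h=2n$ channels with coordinate vectors $e_i$. Let $\psi$ be a continuous function equal to $1$ on the grid, and put $\eta=\|\psi\|_{L^2[0,1]}$. Let $\mu$ be uniform on $\mathcal A=\{\psi e_1,\dots,\psi e_{2n}\}$, and let $\mathcal G(f)=cf$ with $c>0$. Use one layer, with all $B_{0,i}=0$ and $W_0$ diagonal with entries $w_i\in[0,c]$. The mean squared grid loss at $\psi e_i$ is $(c-w_i)^2$, so $M=c^2$.

Set $w_i=c$ if $\psi e_i$ occurs in the sample, and $w_i=0$ otherwise. This minimizes the training loss, and for every sample

$$L_{\rm train}=0,\qquad L_{\rm test}\ge c^2/2,\qquad\Lambda=c.$$

In $L^2[0,1]$ the set $\mathcal A$ has diameter $\sqrt2\eta$, so $K(3\eta)=1$.

**Scaling**. Let $\psi\equiv1$, so that the continuous and discretized models agree. For $n=100$ and $\delta=1/2$, we have $\tau_1<1/6$. With $c=10$ and $\gamma=3$, the right side of (2) is less than $47$, while the gap is at least $50$. Letting $c$ grow shows that the first term needs a factor of order $\sqrt M$, as in (6).

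**Mismatch of Norms**. Let $c=1$, and let $\psi$ consist of narrow bumps at the grid points. At $\gamma=3\eta$, both terms of (2) tend to zero as $\eta\to0$ and $n\to\infty$, but the gap remains at least $1/2$. Hence no change of constants validates (2) for a grid loss with a continuous $L^2$ cover. This is why Theorem 3.2 uses the same norm for the loss and the cover.

## 7 Conclusion

The generalization bound of [1] follows from an inequality for neighborhoods of training inputs, integrated over the levels of the loss. Under the condition used in the original proof, this argument gives the full bound at all scales at once, with a smaller constant. Without a condition on the loss the printed bound is false, but for the squared loss a rescaled version holds for every measurable target.

## A Proof of Theory

### A.1 Proof of Proposition 3.1

*Proof.* Write $u=\sum_{i\in I}c_i\phi_i+r$, where each channel of $r$ is orthogonal to every $\phi_i$. The channels of $W_lr$ have the same property, so

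$$\|T_lu\|^2=\sum_{i\in I}\|(B_{l,i}+W_l)c_i\|_2^2+\|W_lr\|^2\le\lambda_l^2\|u\|^2.$$

The activation is 1-Lipschitz pointwise, hence also on $H$. Lipschitz constants multiply along the composition (1). $\square$

### A.2 Proof of Lemma 3.1

*Proof.* For a fixed measurable set $U$ and $t>0$, we have Hoeffding's bound

$$\Pr\{\mu_n(U)-\mu(U)>t\}\le e^{-2nt^2}.\tag{7}$$

Indeed, put $p=\mu(U)$ and $\chi(s)=\log(1-p+pe^s)-ps$. Then $\chi(0)=\chi'(0)=0$, and $\chi''=q(1-q)\le1/4$ with $q=pe^s/(1-p+pe^s)$. Thus $\chi(s)\le s^2/8$. Markov's inequality bounds the probability by $e^{n(\chi(s)-st)}$ for $s>0$, and $s=4t$ gives (7).

Fix $\gamma$ with $k=K(\gamma)<\infty$, and fix $k$ balls of radius $\gamma/2$ covering $\mathcal A$. Let $F_\gamma$ be the event that (4) fails at this scale for some $J$. It is measurable by Tonelli's theorem. Given such a $J$, let $U$ be the union of the balls that contain some $f_j$ with $j\in J$. Then

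$$\{f_j:j\in J\}\subset U\cap\mathcal A\subset N_\gamma(J),$$

so $\mu_n(U)-\mu(U)>t_k$. The fixed balls have at most $2^k$ unions, and (7) gives

$$\Pr(F_\gamma)\le2^ke^{-2nt_k^2}=2^{-k}\delta.$$

Among scales with $K(\gamma)=k$, the events $F_\gamma$ increase as $\gamma$ decreases. Their union is therefore the union of an increasing sequence of them, and it also has probability at most $2^{-k}\delta$. Summing over $k\ge1$ proves the lemma. $\square$

### A.3 Proof of Theorem 3.1

*Proof.* Work on the event of Lemma 3.1. Take any $\theta$ and $\gamma$, and write $\varepsilon=\varepsilon_\theta(\gamma)$ and $t=t_{K(\gamma)}$. Let $g$ be either $\ell_\theta$ or $M-\ell_\theta$. For $J=\{j:g(f_j)>s\}$, we have $g+\varepsilon>s$ throughout $N_\gamma(J)$. Hence (4) gives

$$\mu_n\{g>s\}\le\mu\{g+\varepsilon>s\}+t.$$

Since $0\le g\le M$, integration over $s\in[0,M]$ yields

$$\int g\,d\mu_n\le\int g\,d\mu+\varepsilon+Mt.$$

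The two choices of $g$ prove (5). Finally, (3) and Proposition 3.1 give $\varepsilon\le(a\Lambda(\theta)+b)\gamma$, and $t\le\tau_{K(\gamma)}/\sqrt2$. $\square$

### A.4 Proof of Theorem 3.2

For this complement only, we use McDiarmid's inequality [9]. It states that if a measurable function $\Phi$ of $n$ independent variables changes by at most $1/n$ when one variable is changed, then $\Pr\{\Phi>\mathbb E\Phi+u\}\le e^{-2nu^2}$ for $u>0$.

*Proof.* Dividing $\mathcal G$, $\mathcal G_\theta$ and $\Lambda$ by $\sqrt M$, we may assume $M=1$. Fix $\gamma$ with $k=K(\gamma)<\infty$. The gap is at most $1$, so only parameters in $\Theta_\gamma=\{\theta\in\Theta:\Lambda(\theta)\gamma\le1/3\}$ can violate (6). Assume this set is nonempty. Write $\Delta g=\int g\,d\mu_n-\int g\,d\mu$, and put

$$\Phi_\pm=\sup_{\theta\in\Theta_\gamma}\big(\pm\Delta\ell_\theta-3\Lambda(\theta)\gamma\big).$$

These suprema are measurable, because the expression is continuous in the finite-dimensional parameter $\theta$.

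Split $\mathcal A$ into at most $k$ measurable cells $C_i$, each within distance $\gamma/2$ of a point $z_i\in H$. Put $p_i=\mu(C_i)$, and discard null cells, which almost surely contain no sample. For $\theta\in\Theta_\gamma$ and $f\in C_i$, set $q_\theta(f)=\|\mathcal G(f)-\mathcal G_\theta(z_i)\|^2$. By Proposition 3.1, $|\sqrt{q_\theta}-\sqrt{\ell_\theta}|\le\Lambda(\theta)\gamma/2\le1/6$. Therefore

$$q_\theta\le D:=\tfrac{49}{36},\qquad|\Delta(q_\theta-\ell_\theta)|\le\tfrac{13}{6}\Lambda(\theta)\gamma.$$

In particular, $\mathcal G$ is bounded on each cell. Let $m_i$ be its conditional mean on $C_i$. Put $\xi=\mathcal G-m_i$ on $C_i$, and $s_i^2=\mathbb E[\|\xi\|^2\mid C_i]$. These quantities do not depend on $\theta$. With $v_i=m_i-\mathcal G_\theta(z_i)$, we have on $C_i$

$$q_\theta=\|\xi\|^2+2\langle\xi,v_i\rangle_H+\|v_i\|^2.$$

Averaging over $C_i$ gives $\|v_i\|^2\le D-s_i^2$. Since $\sum_i\Delta\mathbf 1_{C_i}=0$, we may subtract $D/2$ from each $\|v_i\|^2$ when computing $\Delta q_\theta$. It follows that

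$$\Phi_\pm\le\pm\Delta\|\xi\|^2+\sum_i\Big(2\sqrt{D-s_i^2}\,\|\Delta(\xi\mathbf 1_{C_i})\|+\frac D2|\Delta\mathbf 1_{C_i}|\Big).$$

The first term has mean zero. By independence, $\mathbb E\|\Delta(\xi\mathbf 1_{C_i})\|^2=p_is_i^2/n$ and $\mathbb E|\Delta\mathbf 1_{C_i}|^2\le p_i/n$. Using $2s_i\sqrt{D-s_i^2}\le D$ and Cauchy–Schwarz, we obtain

$$\mathbb E\Phi_\pm\le\frac{3D}2\sum_i\sqrt{p_i/n}\le\frac{49}{24}\sqrt{k/n}\le\frac{49}{24}\tau_k.$$

Changing one sample changes $\Phi_\pm$ by at most $1/n$. Apply McDiarmid's inequality to both signs with $u=\tau_k/\sqrt2$. Since $49/24+1/\sqrt2<3$, inequality (6) fails at scale $\gamma$ with probability at most $2\cdot4^{-k}\delta^2\le2^{-k}\delta$. For fixed $k$, the failure events increase as $\gamma$ decreases. Taking their union and summing over $k$, as in Appendix A.2, completes the proof. $\square$
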